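\documentclass[twocolumn]{autart}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{booktabs}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate]{nosep}
\usepackage{natbib}
\setcitestyle{authoryear,round}
\allowdisplaybreaks[4]
\newtheorem{remark}{\rm\textbf{Remark}}
\newtheorem{lemma}{\rm\textbf{Lemma}}
\newtheorem{assumption}{\rm\textbf{Assumption}}
\newtheorem{definition}{\rm\textbf{Definition}}
\newtheorem{theorem}{\rm\textbf{Theorem}}
\newenvironment{proof}{{\noindent\textbf{Proof:}}}{\hfill$\Box$}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}

\begin{frontmatter}

\title{Self-recalibration of Coded Event-triggered Schemes by Convex Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In coded event-triggered control the actuator receives only increments, so one lost string leaves it with a wrong input. This paper asks which thresholds let the actuator recover the right value from the later signs alone, uniformly over the commands. For scalar triggers $|v-u|\geq h(u)$ with $h$ continuous, we prove that all sufficiently small multiples of $h$ allow recovery on each bounded range if and only if $h$ is strictly convex. Necessity holds for every receiver, while a copy of the encoder suffices. At a fixed scale, no finite staircase allows recovery on every bounded range, and a continuous threshold that is nondecreasing for $u\geq0$ can do so only if it grows at least linearly. Among $C^1$ thresholds with $|h'|<1$ and $h\leq\bar p$ on $[-R,R]$, the best exponential recovery rate per event is $(D_*^2+o(1))(\bar p/R)^2$ as $\bar p/R\to0$, where $D_*=0.5410\dots$ is the maximum of Dawson's integral. Finally, a strictly convex threshold with Lipschitz constant below one achieves entry capture for unknown strict-feedback systems under recurring losses and flips, provided these are sparse enough for the given plant and initial condition.
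\end{abstract}

\end{frontmatter}

\section{Introduction}

When an event-triggered link fires, the error has just reached a threshold that both ends can compute. Its sign is then the only new information, which allows very short messages \citep{kofman,mazo,xing19}. The Coded Event-triggered Scheme (CES) of \citet{ji} applies this idea between controller and actuator. Its threshold is a staircase that rises with the magnitude of the input and then stays constant. This avoids the large errors that the relative threshold of \citet{xing17} permits at large inputs.

Such a decoder adds each increment to a stored value, and it is analyzed under the premise that this value equals the encoder's. A lost string, a flipped digit or a restart of the actuator breaks the premise. Two questions arise.

\begin{enumerate}[(i)]
\item \textbf{Recovery}. The shape of the threshold is normally chosen to trade accuracy against the number of events. Can it also make the decoder forget a mismatch, with no further digits and no acknowledgements? Which shapes do so?
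\item \textbf{Speed}. For a given accuracy and input range, how fast can a mismatch be forgotten?
\end{enumerate}

Existing works assume synchronization or obtain it by additional means. \citet{mazo} start with a round of full measurements. As reported in \citet{ji}, the one-bit protocol of \citet{xing19} occasionally sends the full control value to reset its decoder. \citet{almakhles} capture an unknown initial output with a dynamic binary quantizer. Recently, \citet{petri} identified synchronization as a practical weakness of one-bit event-triggered schemes, and replaced the trigger and the hold by integrate-and-fire neurons and a linear filter. In clocked delta modulation, the classical remedy is a leak in the step size or in the accumulator \citep{goodman,dandach}. To our knowledge, it has not been determined when the threshold alone restores synchronization.

The contributions of this paper are as follows.

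\begin{enumerate}[(i)]
\item For continuous thresholds at sufficiently fine scales, strict convexity is necessary and sufficient for uniform recovery on each bounded range (Theorem~\ref{thm:convex}). The negative part applies to receivers with arbitrary memory and exact clocks.
\item At any fixed scale, recovery fails on some bounded range for the CES and for the fixed and relative thresholds. It also fails for every continuous threshold that is nondecreasing and sublinear for $u\geq0$ (Theorem~\ref{thm:sat}).
\item Among $C^1$ thresholds with $|h'|<1$, we find the optimal rate, including its constant, as the ratio of accuracy to range tends to zero. An explicit threshold attains it asymptotically (Theorem~\ref{thm:rate}).
\item We solve the Entry Capture Problem of \citet{ji} with one bit per event, an arbitrary initial decoder value, and possibly infinitely many faults. The required sparsity of the faults depends on the plant and the initial condition (Theorem~\ref{thm:loop}).
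\end{enumerate}

\section{Problem Formulation and Preliminaries}

\subsection{Problem statement}

A \emph{threshold} is a function $h:\R\to(0,\infty)$. Given a continuous command $v(t)$, the encoder starts from $t_0=0$, $u_0=v(0)$, and holds $u(t)=u_k$ on $[t_k,t_{k+1})$, where
\begin{align}
&t_{k+1}=\inf\{t>t_k:\ |v(t)-u_k|\geq h(u_k)\},\label{eq:trig}\\
&u_{k+1}=F_{s_{k+1}}(u_k),\quad F_\pm(u)=u\pm h(u).\label{eq:enc}
\end{align}
Here $s_{k+1}=\pm1$ is the sign of $v(t_{k+1})-u_k$, and it is transmitted without delay. The actuator holds a value $u_d$. The \emph{mirror decoder} replaces $u_d$ by $F_s(u_d)$ whenever it receives a sign $s$.

The fixed threshold is $h=h_0$, and the relative threshold is $h=\delta|u|+h_0$ with $0<\delta<1$. The CES has $h(u)=\omega_qp^q$ on finitely many bands $\pi_q\leq|u|<\pi_{q+1}$, the last of which is unbounded. Its strings carry the band index $q$ as well as the sign.

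A sequence $u_0,\dots,u_k$ obeying \eqref{eq:enc} is a \emph{trajectory} with \emph{word} $W=s_1\dots s_k$. We write $u_k=F_W(u_0)$ and $|W|=k$.

\begin{definition}\label{def:A}
For a compact interval $I$, the ambiguity $A_k(h,I)$ is the supremum of $|u_k-u_k'|$ over all pairs of trajectories that lie in $I$ and have the same word of length $k$. It is zero if there is no such pair. The threshold $h$ is recalibrable on $I$ if $A_k(h,I)\to0$ as $k\to\infty$.
\end{definition}

Deleting the first step of a pair shows that $A_k$ is nonincreasing in $k$. Our objective is to decide when it tends to zero, and how fast.

\subsection{Two elementary lemmas}

The first lemma gives the meaning of $A_k$.

\begin{lemma}\label{lem:rec}
Suppose that a receiver knows $h$, $I$, the signs and the event times, but not $u_0$. Its worst-case error in estimating $u_k$ at time $t_k$, over smooth commands with values in $I$, is at least $A_k(h,I)/2$.
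\end{lemma}

\begin{proof}
Any trajectory in $I$ is produced, with $t_j=j$, by a smooth command that moves strictly monotonically from $u_j$ to $u_{j+1}$ on $[j,j+1]$. Two trajectories with the same word then give the receiver the same data.
\end{proof}

We say that an interval $\cN$ \emph{covers} an interval $\cN'$ in $I$ if there is one nonempty word $W$ such that each point of $\cN'$ ends a trajectory in $I$ that has word $W$ and starts in $\cN$.

\begin{lemma}\label{lem:cover}
Let $\cN_0,\cN_1,\dots$ be compact intervals of length at least $\underline A$, each covering the next in $I$. Then $A_k(h,I)\geq\underline A$ for all $k$.
\end{lemma}

\begin{proof}
Trace both endpoints of $\cN_j$ back to $\cN_0$. This gives two trajectories in $I$ with a common word of length at least $j$. Since $j$ is arbitrary and $A_k$ is nonincreasing, the claim follows.
\end{proof}

We shall also use the steering rule
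\begin{align}\label{eq:steer}
s=+1\ \text{ if }u<c,\qquad s=-1\ \text{ if }u\geq c,
\end{align}
which keeps a trajectory that starts at $c$ within one step of $c$.

\section{Main Results}

\subsection{Convex thresholds}

Since $F_++F_-=2\,\mathrm{id}$, one of the two signs always fails to shrink a given mismatch $|u-u_d|$. As in contraction analysis \citep{lohmiller}, we therefore change the metric. For continuous $h$, put
\begin{align}\label{eq:metric}
\Phi(u)=\int_0^u\frac{dz}{h(z)},\qquad d(x,y)=|\Phi(x)-\Phi(y)|.
\end{align}

\begin{lemma}\label{lem:contr}
Let $h$ be continuous, and suppose that on a closed interval $K$ it is convex and $\delta$-Lipschitz with $\delta<1$. If $x,y,F_s(x),F_s(y)\in K$, then
\begin{align}\label{eq:contr}
d(F_s(x),F_s(y))\leq\theta\,d(x,y)
\end{align}
with $\theta=1$. If $h$ is strictly convex on $K$ and $x,y$ are confined to a compact interval, then \eqref{eq:contr} holds with a constant $\theta<1$.
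\end{lemma}

\begin{proof}
Let $x<y$. The map $F_s$ is increasing and Lipschitz on $[x,y]$, and sends this interval into $K$. A change of variables gives
\begin{align}\label{eq:q}
d(F_s(x),F_s(y))=\int_x^y\Big(1-\frac{\Delta_s(z)}{h(F_s(z))}\Big)\frac{dz}{h(z)},
\end{align}
where $\Delta_s(z)=h(F_s(z))-h(z)-sh(z)h'(z)$ almost everywhere. Let $z'$ be the midpoint of $z$ and $F_s(z)$. Convexity gives $sh(z)h'(z)\leq2h(z')-2h(z)$, so
\begin{align*}
\Delta_s(z)\geq h(F_s(z))+h(z)-2h(z')\geq0.
\end{align*}
The middle expression is continuous in $z$, and it is positive under strict convexity. Compactness gives $\theta<1$.
\end{proof}

At fine scales, no other shape works, whatever the receiver does.

\begin{theorem}\label{thm:convex}
Let $h$ be a continuous threshold.
\begin{enumerate}[(i)]
\item Suppose that $h$ is strictly convex. For every compact interval $I$ and every $\varepsilon>0$ with $\varepsilon\operatorname{Lip}(h|_I)<1$, the ambiguity $A_k(\varepsilon h,I)$ tends to zero exponentially.
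\item Suppose that $h$ is not strictly convex. There are a compact interval $I$ and constants $\underline A,\varepsilon_0>0$ such that $A_k(\varepsilon h,I)\geq\underline A$ for all $k$ and all $0<\varepsilon\leq\varepsilon_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), Lemma~\ref{lem:contr} applied to $\varepsilon h$ on $K=I$ gives $A_k\leq\theta^k|I|\max_Ih/\min_Ih$.

For (ii), let $F_\pm(u)=u\pm\varepsilon h(u)$, and keep $\Phi$ as in \eqref{eq:metric} for the unscaled $h$. For an affine function $L$ and $\tau>0$, define
\begin{align*}
&\cN(u)=[u,\,u+\tau L(u)],\\
&\Lambda_s(u)=F_s(u+\tau L(u))-F_s(u)-\tau L(F_s(u)).
\end{align*}
If $\Lambda_s(u)\geq0$, the intermediate value theorem shows that $\cN(u)$ covers $\cN(F_s(u))$ in any $I$ containing both.

\textbf{Case 1:} $h$ is convex. Then $h$ equals an affine function $L$ on some $I=[a,b]$ with $a<b$. Direct substitution gives
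\begin{align}\label{eq:aff}
\Lambda_\pm(u)=0\quad\text{if }h=L\text{ on }\cN(u).
\end{align}
Take $\tau=\varepsilon_0=(b-a)/(4\max_Ih)$, and follow \eqref{eq:steer} from $c=(a+b)/2$. All the intervals $\cN(u_j)$ lie in $I$, so Lemma~\ref{lem:cover} applies with $\underline A=\tau\min_IL$.

\textbf{Case 2:} $h$ is not convex. There are $a<c<b$ and an affine $L$ with
\begin{align*}
L(a)=h(a),\quad L(b)=h(b),\quad L(c)<h(c).
\end{align*}
Choose $I$ with $[a,b]$ in its interior and $L>0$ on $I$. Let $\ell(u)=\Phi(u+\tau L(u))-\Phi(u)$. As $\tau\to0$, we have $\ell/\tau\to L/h$ uniformly on $I$. Hence we can fix $\tau$ so that
\begin{align}
&\ell(c)<\min\{\ell(a),\ell(b)\},\label{eq:l1}\\
&\max_{[a,b]}\ell<\Phi(\max I)-\Phi(b).\label{eq:l2}
\end{align}
From now on $o(1)$ refers to $\varepsilon\to0$. Put $M=\max_Ih$ and $I_\varepsilon=[a-\varepsilon M,b+\varepsilon M]$. For small $\varepsilon$, \eqref{eq:l2} gives $\cN(u)\subset I$ for all $u\in I_\varepsilon$. We claim that each such $\cN(u)$ covers $\cN(u')$ for some $u'\in I_\varepsilon$.

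Suppose first that $u\in[a,b]$. Since $L$ is affine, $\Lambda_+(u)+\Lambda_-(u)=0$. Choose $s$ with $\Lambda_s(u)\geq0$, and take $u'=F_s(u)$.

Suppose next that $a-\varepsilon M\leq u<a$. Apply $F_+$ until the first point $u'\geq c$. This takes $O(1/\varepsilon)$ steps, and $u'=c+o(1)$. By uniform continuity,
\begin{align*}
\Phi(F_\pm(x))-\Phi(x)=\pm\varepsilon(1+o(1))
\end{align*}
uniformly for $x\in I$. Thus, over these steps, the difference in $\Phi$ between two trajectories changes by $o(1)$, up to and including any first exit from $I$. For a trajectory starting in $\cN(u)$, its difference from the trajectory of $u$ stays between $-o(1)$ and $\ell(a)+o(1)$. By \eqref{eq:l2} and $a>\min I$, no exit occurs. The right endpoint finishes with difference $\ell(a)+o(1)$, which exceeds $\ell(u')$ by \eqref{eq:l1}. The intermediate value theorem shows that $\cN(u)$ covers $\cN(u')$.

If $b<u\leq b+\varepsilon M$, apply $F_-$ until the first point $u'\leq c$, and use $\ell(b)$ in place of $\ell(a)$. This proves the claim. Lemma~\ref{lem:cover} applies with $\underline A=\tau\min_IL$, which does not depend on $\varepsilon$.
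\end{proof}

\begin{remark}
In part (ii), refining the threshold does not reduce the lower bound $\underline A$. We do not claim that convexity is necessary for one fixed, coarse threshold. The next theorem gives a necessary condition at a fixed scale.
\end{remark}

\subsection{Saturating thresholds}

The CES levels off in order to keep the triggering error bounded. This design choice is incompatible with recalibration on all ranges, even if the staircase is smoothed.

\begin{theorem}\label{thm:sat}
Suppose that one of the following holds:
\begin{enumerate}[(i)]
\item $h$ is affine with slope in $[0,1)$ on some $(c_0,\infty)$;
\item $h$ is continuous, is nondecreasing on $[0,\infty)$, and satisfies $\liminf_{u\to\infty}h(u)/u=0$.
\end{enumerate}
Then there is a compact interval on which $h$ is not recalibrable. In case (i) it can be taken inside $(c_0,\infty)$.
\end{theorem}

\begin{proof}
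For (i), choose $c$ with $F_-(c)>c_0$. Rule \eqref{eq:steer} keeps the trajectory from $c$ in $[F_-(c),F_+(c)]$. Apply \eqref{eq:aff}, with $\varepsilon=\tau=1$, and Lemma~\ref{lem:cover}.

For (ii), choose $R>0$ with $h(R)\leq R/8$. If $h$ is constant on $[R/4,3R/4]$, Case~1 above applies with $\varepsilon=1$. Otherwise $h$ takes uncountably many values there. Only countably many of its level sets in $[0,\infty)$ contain more than one point. So some $c\in[R/4,3R/4]$ satisfies $h(x)<h(c)<h(y)$ whenever $0\leq x<c<y$.

\textbf{Step 1:} We construct a bounded trajectory with a surplus of positive signs. Follow \eqref{eq:steer} from $u_0=c$. Then $|u_j-c|\leq R/8$, and
\begin{align*}
s_{j+1}h(c)=u_{j+1}-u_j+|h(u_j)-h(c)|.
\end{align*}
Each step has length at least $h(0)$, so one of any two consecutive points is at least $h(0)/2$ away from $c$. Summing the identity therefore gives constants $\gamma,B>0$ with
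\begin{align}\label{eq:surplus}
\sum_{j=i+1}^{k}(s_j-\gamma)\geq-B\quad\text{for all }0\leq i\leq k.
\end{align}

\textbf{Step 2:} There is $x\geq2R$ with
\begin{align}\label{eq:flat}
h(x+Bh(x))\leq(1+\gamma)h(x).
\end{align}
Otherwise, set $x_0=2R$ and $x_{j+1}=x_j+Bh(x_j)$. Then $x_j\to\infty$ and $h(x_{j+1})-h(x_j)>(\gamma/B)(x_{j+1}-x_j)$. For $x\in[x_j,x_{j+1}]$ this yields $x-x_0\leq(B/\gamma+B)h(x)$, contrary to (ii).

\textbf{Step 3:} With $x$ from \eqref{eq:flat}, put $z=x+Bh(x)$ and
\begin{align*}
y_0=z,\qquad y_{j+1}=\min\{F_{s_{j+1}}(y_j),z\}.
\end{align*}
For $y\in[x,z]$ we have $sh(y)\geq(s-\gamma)h(x)$. Suppose that $y_0,\dots,y_{k-1}\in[x,z]$, and let $i\leq k$ be the last index with $y_i=z$. By \eqref{eq:surplus}, $y_k\geq z-Bh(x)=x$. Thus all $y_k$ lie in $[x,z]$. The intervals $[u_k,y_k]$ have length at least $R$, and by continuity each covers the next in $[0,z]$. Lemma~\ref{lem:cover} completes the proof.
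\end{proof}

\begin{remark}
Case (i) includes the fixed threshold, the relative threshold and the CES. For the CES, both trajectories stay in the last band, so their complete strings coincide. The bound of Lemma~\ref{lem:rec} therefore holds even for receivers that read the magnitude digits.
\end{remark}

\subsection{Optimal recalibration rate}

Fix a range $I=[-R,R]$ and an accuracy $\bar p<R$, and put $\delta=\bar p/R$. Let $\mathcal H$ be the set of thresholds that are $C^1$ on $I$ and satisfy $h\leq\bar p$ and $|h'|<1$ there. They need not be convex, even or monotone, and they may oscillate on any scale. Define
\begin{align*}
\lambda(h)=\limsup_{k\to\infty}\frac{-\ln A_k(h,I)}{k},\qquad
\lambda_*(\delta)=\sup_{h\in\mathcal H}\lambda(h).
\end{align*}
By scaling, $\lambda_*$ depends only on $\delta$.

Dawson's integral $D(x)=e^{-x^2}\int_0^xe^{t^2}dt$ attains its maximum $D_*=0.5410\dots$ at $x_*=0.9241\dots$ \citep[Ch.~7]{as}. Since $D'=1-2xD$, we have $2x_*D_*=1$. Define $H$ on $[-1,1]$ parametrically, for $|t|\leq x_*$, by
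\begin{align}\label{eq:H}
H(y)=e^{t^2-x_*^2},\qquad y=\frac1{D_*}\int_0^te^{r^2-x_*^2}dr.
\end{align}

\begin{theorem}\label{thm:rate}
The threshold given on $I$ by $h_*(u)=\bar pH(u/R)$ belongs to $\mathcal H$ and satisfies, for all $k$,
\begin{align}\label{eq:ach}
A_k(h_*,I)\leq5R\Big(1-\frac{D_*^2\delta^2}{(1+\delta)^2}\Big)^k.
\end{align}
It is asymptotically optimal:
\begin{align*}
\lim_{\delta\to0}\lambda_*(\delta)/\delta^2=D_*^2=0.2927\dots
\end{align*}
\end{theorem}

\begin{proof}
From \eqref{eq:H}, $dy/dt=H/D_*$, so $H'=2D_*t$ and $HH''=2D_*^2$. Hence $h_*\leq\bar p$, $|h_*'|\leq\delta$ and $h_*h_*''=2D_*^2\delta^2$. In \eqref{eq:q}, Taylor's formula gives a point $\zeta$ between $z$ and $F_s(z)$ with
\begin{align*}
\frac{\Delta_s(z)}{h_*(F_s(z))}=\frac{D_*^2\delta^2h_*(z)^2}{h_*(\zeta)h_*(F_s(z))}\geq\frac{D_*^2\delta^2}{(1+\delta)^2}.
\end{align*}
Since $\max_Ih_*/\min_Ih_*=e^{x_*^2}<5/2$, this proves \eqref{eq:ach}.

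For the converse, let $h\in\mathcal H$, $0<\lambda<\lambda(h)$ and $\beta=e^{-\lambda}$, with $\delta$ and $\lambda$ small. We construct a coordinate in which both maps contract by $\beta$, and compare it with $u$ through a minimum principle.

\textbf{Step 1:} We bound derivatives. Let $I_1=(-R+\bar p,R-\bar p)$, and let $m_k$ be the supremum of $F_W'(u_0)$ over trajectories in $I_1$ with $|W|=k$. Choose $k_0$ with $A_{k_0}\leq\bar p/2$, and put $r=2^{-k_0}\bar p$. Given such a trajectory, start another with the same word at $y_0=u_0+r$.

By induction, $0<y_j-u_j\leq\bar p$, and hence $y_j\in I$. Indeed, $0<F_s'<2$ on $I$, so the gap is at most $2^jr$ for $j\leq k_0$, and at most $2A_{j-1}$ afterwards. Let $\varpi$ be a modulus of continuity of $\ln(1\pm h')$ on $I$. Applying the mean value theorem at each step gives
\begin{align*}
m_k\leq\frac{A_k}{r}\exp\sum_{j<k}\varpi(A_j)=A_ke^{o(k)}.
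\end{align*}
Thus $m_k\leq\beta^k$ for some $k\geq1$. Since $m_{i+j}\leq m_im_j$, there is $C$ with $m_k\leq C\beta^k$ for all $k$.

\textbf{Step 2:} We adapt the norm construction of \citet{rota}. For $u\in I_1$, let $\varphi(u)$ be the supremum of $\beta^{-|W|}F_W'(u)$ over all words, including the empty one, whose trajectory from $u$ stays in $I_1$. Then $\varphi$ is lower semicontinuous and $1\leq\varphi\leq C$. Prefixing a sign to a word shows that
\begin{align*}
\varphi(F_s(u))F_s'(u)\leq\beta\varphi(u)\quad\text{if }u,F_s(u)\in I_1.
\end{align*}
Put $\Psi(u)=\int_0^u\varphi$. Reflecting $u$ if necessary, assume that $\Psi(F_+(0))\leq-\Psi(F_-(0))$. Rescale $\Psi$ so that $\Psi(F_+(0))=1$. With $\varrho=R-3\bar p$, integration gives
\begin{align}\label{eq:dom}
\Psi(F_\pm(u))\leq\beta\Psi(u)\pm1,\qquad0\leq u\leq\varrho.
\end{align}

\textbf{Step 3:} We introduce a test function. Fix $0<\eta\leq1/2$, and write $\bar x=\min\{x,1\}$. Define $P$ on $[0,\infty)$ by
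\begin{align*}
P''=2(\bar x-\eta)P',\qquad P(0)=0,\quad P'(0)=1.
\end{align*}
For $x\leq1$,
\begin{align*}
\frac{P(x)}{P'(x)}=\int_0^xe^{t^2-x^2+2\eta(x-t)}dt\leq e^{2\eta}D_*.
\end{align*}
For $x\geq1$, we have $(P/P')'=1-(2-2\eta)P/P'$ and $1/(2-2\eta)\leq e^{2\eta}D_*$. Therefore
\begin{align}\label{eq:kappa}
P'\geq\kappa P\ \text{ on }[0,\infty),\qquad\kappa=e^{-2\eta}/D_*.
\end{align}

Let $\nu=\sqrt{1-\beta}$ and $G(u)=P(\nu\Psi(u))$ on $[0,\varrho+\bar p]$. Take $u\in[\bar p,\varrho]$ and $x=\nu\Psi(u)$. By \eqref{eq:dom},
\begin{align*}
0\leq\nu\Psi(F_\pm(u))\leq x-\nu^2\bar x\pm\nu.
\end{align*}
Within distance $2$ of $x$, the function $P''$ has Lipschitz constant at most $6e^4P'(x)$. Since $P$ is increasing, Taylor's formula gives
\begin{align*}
&\tfrac12G(F_+(u))+\tfrac12G(F_-(u))-G(u)\\
&\quad\leq-\nu^2\bar xP'(x)+\tfrac12\nu^2P''(x)+O(\nu^3)P'(x)\\
&\quad=\nu^2P'(x)(-\eta+O(\nu)),
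\end{align*}
with an absolute implied constant. So, for $\nu$ small in terms of $\eta$ alone,
\begin{align}\label{eq:super}
G(F_+(u))+G(F_-(u))\leq2G(u),\quad u\in[\bar p,\varrho].
\end{align}

\textbf{Step 4:} We compare $G$ with the affine function $L(u)=G(\varrho)(u-\bar p)/\varrho$, which satisfies \eqref{eq:super} with equality. We have $G\geq L$ on $[0,\bar p]$ and on $[\varrho,\varrho+\bar p]$. If $G-L$ had a negative minimum, \eqref{eq:super} would fail at its rightmost minimizer. Hence $G\geq L$ on $[0,\varrho+\bar p]$.

Let $M$ be a positive integer with $M\bar p\leq\varrho$, and let $y$ be the $M$th iterate of $\varrho$ under $F_-$. Then $y\geq\varrho-M\bar p$, and $\Psi(y)\leq\Psi(\varrho)-M$ by \eqref{eq:dom}. Using $G(y)\geq L(y)$ and \eqref{eq:kappa}, we obtain
\begin{align}\label{eq:final}
1-\frac{(M+1)\bar p}{\varrho}\leq\frac{G(y)}{G(\varrho)}\leq e^{-\kappa\nu M}.
\end{align}

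Finally, suppose that $\gamma>0$ and $\lambda_*(\delta)>\gamma^2\delta^2$ along a sequence $\delta\to0$. Take $\lambda=\gamma^2\delta^2$, so that $\nu/\delta\to\gamma$ and $\bar p/(\varrho\delta)\to1$. For fixed $M$ and $\eta$, \eqref{eq:final} gives $\kappa\gamma M\leq M+1$. Letting $M\to\infty$ and $\eta\to0$ yields $\gamma\leq D_*$. Together with \eqref{eq:ach}, this proves the limit.
\end{proof}

\begin{remark}
Since $H(1)=H'(1)=1$, the graph of $h_*$ is tangent to $\delta|u|$ at $u=\pm R$. Thus $h_*$ is a relative threshold whose corner has been rounded over the whole range, down to the floor $h_*(0)\approx0.426\,\bar p$.
\end{remark}

\begin{remark}
The limitations above concern triggers of the form \eqref{eq:trig}, whose band is centred at the held value. On $(-R,R)$ one may instead trigger at the levels $(1-\delta/2)u\pm\bar p/2$, which is the event-triggered form of the classical leak. Its error is also at most $\bar p$, and each event multiplies a mismatch by $1-\delta/2$. By Theorem~\ref{thm:rate}, centring the band slows recovery by a factor of order $R/\bar p$ within $\mathcal H$.
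\end{remark}

\section{Entry Capture with a Self-recalibrating Decoder}

Consider the strict-feedback system
\begin{align}\label{eq:plant}
\dot x_i=f_i(\bar x_i)+g_i(\bar x_i)x_{i+1},\quad i=1,\dots,n,
\end{align}
where $\bar x_i=(x_1,\dots,x_i)$ and $x_{n+1}=u_d$. Let $e_1=x_1-y_d$. The Entry Capture Problem of \citet{ji} requires $-e_l(t)<e_1(t)<e_u(t)$ for all $t\geq T$, for given boundaries and a given time $T$.

\begin{assumption}\label{as:1}
The unknown functions $f_i$ and $g_i$ are continuous, and $g_i>0$. The reference $y_d$ is $C^1$, with $y_d$ and $\dot y_d$ bounded.
\end{assumption}

\begin{assumption}\label{as:2}
The design boundaries $E_l,E_u$ are $C^1$ and bounded, have bounded derivatives, and equal $e_l,e_u$ for $t\geq T$. Moreover, $\inf_t(E_l+E_u)>0$ and $-E_l(0)<e_1(0)<E_u(0)$.
\end{assumption}

The self-adjustable boundaries of \citet{ji} meet Assumption~\ref{as:2} for every initial error. We combine them with the approximation-free recursion of \citet{bech}. Put $\alpha_0=y_d$ and, with gains $c_i>0$,
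\begin{align}
&e_i=x_i-\alpha_{i-1},\qquad z_i=\ln\frac{E_{l,i}+e_i}{E_{u,i}-e_i},\notag\\
&\alpha_i=-c_iz_i,\qquad v=\alpha_n.\label{eq:ctrl}
\end{align}
Here $E_{l,1}=E_l$ and $E_{u,1}=E_u$. For $i\geq2$, both boundaries equal a constant $\rho_i>|e_i(0)|$. A transmission is \emph{faulty} if its sign is lost or flipped. Neither end is told of a fault.

\begin{theorem}\label{thm:loop}
Consider \eqref{eq:plant} and \eqref{eq:ctrl} under Assumptions~\ref{as:1}--\ref{as:2}, with the encoder \eqref{eq:trig}--\eqref{eq:enc} and the mirror decoder. Let $h$ be strictly convex and $\delta$-Lipschitz on $\R$ with $\delta<1$, for example $h=(h_0^2+\delta^2u^2)^{1/2}$. For all $x(0)$, $u_d(0)$ and integers $n_f\geq0$, there are $N>n_f$ and $\theta<1$ with the following property. If at most $n_f$ of any $N$ consecutive transmissions are faulty, then every maximal solution is global, and:
\begin{enumerate}[(i)]
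\item $-E_l<e_1<E_u$ for all $t\geq0$, so entry capture holds;
\item $x$, $v$, $u$ and $u_d$ are bounded;
\item the inter-event times have a positive lower bound;
\item each correct transmission multiplies $d(u,u_d)$ by at most $\theta$, and each faulty one adds at most $J=2/(1-\delta)$.
\end{enumerate}
\end{theorem}

\begin{proof}
On $[F_-(u),F_+(u)]$ we have $h\geq(1-\delta)h(u)$. Hence one step has $d$-length at most $J/2$, and $d(v,u)\leq J/2$. This proves the assertion about faults. Since $h$ grows at most linearly, $\Phi$ is an increasing homeomorphism of $\R$. Put
\begin{align*}
d_0=d(u(0),u_d(0))+2n_fJ,\qquad\bar d=d_0+n_fJ.
\end{align*}

\textbf{Step 1:} Consider any interval $[0,t^*)$ on which the solution exists, every $e_i$ is strictly inside its boundaries, and $d(u,u_d)\leq\bar d$. All bounds in this step are independent of $t^*$ and of the faults. Between events,
\begin{align*}
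&\dot z_i=\mu_i(f_i+g_ix_{i+1}-\dot\alpha_{i-1}+w_i),\\
&\mu_i=\frac{2+2\cosh z_i}{E_{l,i}+E_{u,i}},\quad|w_i|\leq\max\{|\dot E_{l,i}|,|\dot E_{u,i}|\}.
\end{align*}
Suppose that $x_1,\dots,x_{i-1}$, $\alpha_{i-1}$ and $\dot\alpha_{i-1}$ are bounded, as is the case for $i=1$. Then $x_i=e_i+\alpha_{i-1}$ is bounded. So $f_i$ and $g_i$ are bounded, and $g_i$ is bounded away from zero.

For $i<n$ we have $|x_{i+1}-\alpha_i|<\rho_{i+1}$, while $d(x_{n+1},\alpha_n)\leq\bar d+J$. In both cases $x_{i+1}$ lies between the values at $-c_iz_i$ of two fixed increasing homeomorphisms of $\R$. Thus $z_i\dot z_i<0$ whenever $|z_i|$ exceeds a fixed constant. It follows that $z_i$, $\alpha_i$, $x_{i+1}$, $\mu_i$ and $\dot\alpha_i$ are bounded. By induction, all $z_i$ are bounded, $|\dot v|\leq V$ for a constant $V>0$, and $u,u_d$ lie in a compact interval $K_0$.

\textbf{Step 2:} Let $\theta<1$ be given by Lemma~\ref{lem:contr} with $K=\R$ and $x,y\in K_0$. Choose $N>n_f$ with $\theta^{N-n_f}\leq1/2$, and divide the transmissions into blocks of length $N$.

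We argue by induction over the events. As long as $d\leq\bar d$ has held so far, Step~1 places $u$ and $u_d$ in $K_0$, so (iv) applies to the next event. If $d\leq d_0$ at the start of a block, then $d\leq\bar d$ throughout the block, and $d\leq d_0/2+n_fJ\leq d_0$ at its end. Hence $d\leq\bar d$ on the whole interval of existence.

\textbf{Step 3:} Consecutive events are at least $\min_{K_0}h/V$ apart. The state is bounded, and each $e_i$ stays uniformly away from its boundaries. A maximal solution is therefore global, and (i)--(iv) follow.
\end{proof}

\begin{remark}
The design does not use $N$ or $n_f$, although the admissible $N$ depends on the plant and the initial condition. No such $N$ protects a CES decoder that adds the increment named in each string. Erase one positive increment in every second block of $N$ transmissions whenever that block contains one, moving on to the next block if it does not. If the events do not cease and $u$ is bounded, infinitely many positive increments are erased, and $u-u_d\to\infty$.
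\end{remark}

\section{Illustrative Examples}

The values in this section come from the formulas above, not from simulation.

\textbf{(Case I)} Take the CES with $h=1$ for $|u|<4$ and $h=2$ otherwise. Let the encoder repeat the cycle $3\to4\to2\to3$, and lose the first negative increment. A decoder that reads each increment from the string keeps the offset $2$ forever. The mirror decoder passes through $4,6,8,6,8,10,8,\dots$ and diverges. So the magnitude digits, which are redundant on a perfect channel, prevent the mismatch from growing but do not remove it.

\textbf{(Case II)} Table~\ref{tab:H} lists the threshold of Theorem~\ref{thm:rate}. While $u$ and $u_d$ stay in $[-R,R]$, their distance $d$ is halved within $45$ correct events if $\bar p/R=0.3$, and within $287$ if $\bar p/R=0.1$, whatever the command.

\begin{table}[htbp]
\centering
\caption{The asymptotically optimal threshold}\label{tab:H}
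\begin{tabular}{c|ccccc}
\toprule
$|u|/R$&0&0.201&0.429&0.722&1\\
\midrule
$h_*/\bar p$&0.426&0.453&0.547&0.747&1\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

A strictly convex threshold with Lipschitz constant below one lets a sign-coded decoder correct itself without extra communication. Among continuous centred thresholds at fine scales, only strictly convex ones allow this on each bounded range. Within the class $\mathcal H$, the best rate is asymptotic to $D_*^2(\bar p/R)^2$. Transmission delays, vector inputs, and the optimal rate for thresholds outside $\mathcal H$ are not treated here.

\end{document}
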